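# What Memory Buys in the Polyak Minorant Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal value of a convex problem is known, we can solve the problem by repeatedly projecting onto a sublevel set of a lower model, an idea due to Polyak. The Polyak minorant method (PMM) of Devanathan and Boyd builds the model from the current minorant and $M$ earlier ones. Memory helps in experiments, but for smooth losses the known bound after $N$ iterations is $O(1/N)$, whatever the value of $M$. In this paper we determine the worst-case effect of memory on regularized least-squares problems. For $M\le N$, memory reduces the error by a factor $\exp(\Theta(\sqrt{\log M}))$, which is larger than every power of $\log M$ and smaller than every power of $M$. The improved rate also holds for logistic loss. For problems with zero residual, a different minorant, combined with averaging, gains a factor $M$.

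## 1 Introduction

### 1.1 The problem

We study problems of the form
$$
\text{minimize}\quad f(x)=g(x)+r(x), \tag{1}
$$
with variable $x\in\mathbf R^n$. The loss $g$ is a convex quadratic with Hessian $H$, where $0\preceq H\preceq LI$ and $L>0$. The regularizer $r:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed, proper, and convex, and its infinite values encode constraints. Examples are the lasso, nonnegative least squares, and convex quadratic programs.

We assume that the optimal value $f^\star$ is known and is attained at a point $x^\star$. All norms are Euclidean.

### 1.2 Minorants with memory

**Selective minorization.** For a loss plus a regularizer, Devanathan and Boyd [DB23, §3.2] propose to linearize the loss and leave the regularizer intact. At a point $z$ this gives the minorant
$$
\hat f(x;z)=g(z)+\nabla g(z)^T(x-z)+r(x)=f(x)-D(x,z), \tag{2}
$$
where $D(x,z)=\tfrac12(x-z)^TH(x-z)$.

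**The method.** PMM with memory $M\in\{0,1,\ldots,\infty\}$ uses the maximum of the last $M+1$ of these minorants [DB23, §3.4]. We write $\psi_j(x)=\hat f(x;x^j)-f^\star$.

> **Algorithm 1.** PMM with memory $M$.
>
> **given** $x^1\in\mathbf R^n$ and $f^\star$.
>
> **for** $k=1,2,\ldots$
> 1. *Model.* $\mathcal X^k=\{x\mid \psi_j(x)\le0,\ \max\{1,k-M\}\le j\le k\}$.
> 2. *Projection.* $x^{k+1}=\Pi_{\mathcal X^k}(x^k)$.

**Worst-case error.** Let $v_k=f(x^k)-f^\star$ and $R=\|x^1-x^\star\|$. We define
$$
\mathcal E(N,M)=\sup\ \frac{\min\{v_1,\ldots,v_{N+1}\}}{LR^2},
$$
where the supremum is over all dimensions, all problems (1), and all $x^1\ne x^\star$.

### 1.3 This paper

The experiments in [DB23], on cone programs and matrix inequalities, show large gains from memory, while the analysis there does not involve $M$. We ask whether memory improves the guarantee for the minorant (2), and by how much.

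**Main result.** *There are absolute constants $c_1,c_2>0$ such that, for all $N\ge1$ and all $M$,*
$$
\frac{\exp(-c_2\sqrt{\log m})}{N}\ \le\ \mathcal E(N,M)\ \le\ \frac{\exp(-c_1\sqrt{\log m})}{N},
\qquad m=\min\{M,N\}+2. \tag{3}
$$
*The lower bound holds already for least squares over a polytope, with $f^\star=0$.*

Thus PMM with full memory beats the rate $1/N$, with no momentum and no knowledge of $L$. But it does not achieve $1/N^{1+\eta}$ for any $\eta>0$.

We prove the upper bound in §2, where we also extend it to logistic loss, and the lower bound in §3. In §4 we show that a different minorant makes much better use of memory on zero-residual problems. Our constants $c_1$ and $c_2$ are far apart, so (3) describes the order of growth of the gain, and not its size at a value such as $M=20$.

### 1.4 Prior work

**Polyak steps for smooth problems.** For $M=0$ and $r=0$, PMM is gradient descent with the Polyak step size [Pol69]. Hazan and Kakade [HK19] proved an $O(1/N)$ rate for smooth objectives, and He et al. [HGJ+25, Theorem 3.2] showed that it is tight, even for quadratics in two variables. The closest result to ours is that of Deng, Lan, and Lin [DLL24, Theorem 2.2], who bound the error of PMM on smooth problems by $LR^2/(2N)$, for any memory. Richtárik and Mahran [RM26] obtain the same order for projections onto deeper cuts. We know of no earlier bound for PMM on (1) that improves with $M$.

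**Methods with memory.** Projection onto several stored cuts is the basis of level methods [LNN95]. Zhang and Sra [ZS25] show that, for piecewise smooth objectives, enough memory recovers the rates of the smooth case, up to factors that depend on the number of pieces. Our question is whether memory goes beyond those rates. Gradient methods with memory [NF22, Flo22] use a similar model in a proximal step.

**Accelerated methods.** The rate $O(1/N^2)$ can be reached by changing the algorithm, so that minorants are formed along an auxiliary sequence [Lan15, DLL24]. For unconstrained quadratics, Polyak-type steps with momentum give a conjugate gradient method [GTD22]. The bounds (3) concern PMM itself.

## 2 Upper bound

### 2.1 Basic inequalities

**Projections.** Let $s_k=\|x^{k+1}-x^k\|$, and define the affine function
$$
a_k(x)=(x^k-x^{k+1})^T(x-x^{k+1})=\tfrac12\left(s_k^2+\|x^{k+1}-x\|^2-\|x^k-x\|^2\right).
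$$
Because $x^{k+1}$ is a projection, $a_k\le0$ on $\mathcal X^k$. In particular $a_k(x^\star)\le0$, so $\|x^k-x^\star\|$ is nonincreasing. Telescoping at $x=x^\star$ and at $x=x^i$ gives
$$
\sum_{k=1}^N\left(s_k^2-2a_k(x^\star)\right)\le R^2, \tag{4}
$$
$$
\sum_{k=i}^{i'}a_k(x^i)\ge\frac12\sum_{k=i}^{i'}s_k^2,\qquad i\le i'. \tag{5}
$$

**Stored minorants.** For $i<j\le i+M+1$ we have $x^j\in\mathcal X^{j-1}$, and so
$$
\psi_i(x^j)\le0,\qquad\text{that is,}\qquad v_j\le D(x^j,x^i). \tag{6}
$$
Taking $j=i+1$ and using (4), we get
$$
v_{k+1}\le \frac L2s_k^2,\qquad \sum_{k=2}^{N+1}v_k\le \frac{LR^2}2. \tag{7}
$$
This is the known bound $\mathcal E(N,M)\le1/(2N)$.

**Symmetry.** Since $g$ is quadratic, $D$ is symmetric. So (6) also bounds a later minorant at an earlier iterate:
$$
\psi_j(x^i)=v_i-D(x^i,x^j)\le v_i-v_j,\qquad 2\le i<j\le i+M+1. \tag{8}
$$

If the values $v_i$ were all equal, (6) and (8) would show that an average of many recent iterates is almost in $\mathcal X^k$. Moving it slightly toward $x^\star$ would put it in $\mathcal X^k$. By (5) the method moves away from its past iterates, so it would have to move quickly toward $x^\star$. The difficulty is that the values $v_i$ fluctuate, and we handle this by using unequal weights.

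### 2.2 Choosing weights

**Claim.** *Let $h\ge0$ and $\gamma\ge-1$ be integers, and let $\sigma=2h+\gamma$. For any sequence $t_1,\ldots,t_K\in[2^{-\gamma},1]$, there are weights $w_{ik}\ge0$, $1\le i\le k\le K$, nonincreasing in $k$, such that*
$$
w_{jk}+\sum_{i<j}w_{ik}(t_i-t_j)\le t_j,\qquad j\le k. \tag{9}
$$
*The totals $W_k=\sum_{i\le k}w_{ik}$ satisfy $1+W_k\le(4/3)^{\sigma+1}$ for all $k$. They satisfy $1+W_k\ge(4/3)^h$ with fewer than $2^{\sigma(\sigma-1)/2}$ exceptions.*

We use induction on $\sigma$. If $h=0$, zero weights work. If $\gamma=-1$, the sequence is empty. So assume $h\ge1$ and $\gamma\ge0$, and let $\rho=2^{-\gamma}$.

**Construction.** Mark the first $2^\gamma$ indices with $t_j<2\rho$, or all of them if there are fewer. If $2^\gamma$ indices are marked, call the indices after the last mark the *tail*. Otherwise the tail is empty. The other unmarked indices form at most $2^\gamma$ intervals, which we call *gaps*.

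- A marked index $i$ gets $w_{ik}=\rho/3$ for all $k\ge i$.
- In a gap we have $t_j\ge2\rho$. We use the weights given by the claim for $(h,\gamma-1)$ while $k$ is in the gap, and set them to zero afterward.
- In the tail, let $t_j'=t_j-\bar t/4$, where $\bar t<2\rho$ is the mean of the marked values. Then $t_j'\in[\rho/2,1]$. We use $4/3$ times the weights given by the claim for $t'$ and $(h-1,\gamma+1)$.

In both recursive cases $\sigma$ decreases by one.

**Verifying (9).** Gaps that end before $j$ have zero weight at time $k\ge j$. If $j$ is marked, the left side of (9) is at most $\rho/3+2^\gamma(\rho/3)\rho\le t_j$. If $j$ is in a gap, the marked indices contribute nonpositive terms, and the gap contributes at most $t_j$. If $j$ is in the tail, the left side is at most
$$
\tfrac13(\bar t-t_j)+\tfrac43(t_j-\bar t/4)=t_j.
$$

**Bounding the totals.** Let $W_k'$ denote the total in the recursive construction. In the tail, $1+W_k=\frac43(1+W_k')$. In a gap, $W_k'\le W_k\le W_k'+1/3$. At a marked index, $W_k\le1/3$. These give the upper bound on $W_k$.

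They also show that an exception is either marked or an exception of a recursive construction. With $Q=2^{(\sigma-1)(\sigma-2)/2}$, the number of exceptions is at most
$$
2^\gamma+(2^\gamma+1)(Q-1)<2^{\gamma+1}Q\le2^{\sigma-1}Q=2^{\sigma(\sigma-1)/2}.
$$
This proves the claim.

### 2.3 Convergence proof

Let $h\ge1$ be an integer with $T=2^{2h^2+h+5}\le m$. We show that
$$
\epsilon=\min_{2\le k\le N+1}v_k\le12\left(\frac34\right)^{h/2}\frac{LR^2}{N}. \tag{10}
$$
The largest such $h$ is of order $\sqrt{\log m}$, so (10) gives the upper bound in (3) for large $m$. For bounded $m$ the upper bound follows from (7), after decreasing $c_1$. We can assume $\epsilon>0$.

**Windows.** We have $T\le M+2$ and $T\le2N$. Split $\{2,\ldots,N\}$ into at most $3N/T$ intervals, each with at most $T$ indices.

Each interval has at most one index $j$ with $D(x^\star,x^j)<\epsilon/4$. Indeed $\sqrt D$ satisfies the triangle inequality, so two such indices $i<j$ would give $D(x^j,x^i)<\epsilon$, contrary to (6). Deleting these indices leaves at most $6N/T$ intervals, which we call *windows*. For every $j$ in a window,
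$$
\psi_j(x^\star)=-D(x^\star,x^j)\le-\epsilon/4. \tag{11}
$$

**Weights.** Let $\bar v=4LR^2/N$, and call $k$ *low* if $v_k\le\bar v$. By (7), at most $N/8$ of the indices $2,\ldots,N$ are not low.

In each window, apply §2.2 to the subsequence of low indices, with $\gamma=1$ and $t_j=(1+v_j/\bar v)/2$. Indices that are not low get zero weight. At a time $k$ that is not low, we keep the weights from the preceding low time in the window, if there is one. The weights are still nonincreasing in $k$.

Each window has at most $2^{2h^2+h}-1=T/32-1$ exceptions. So the number of indices in $\{1,\ldots,N\}$ that lie outside the windows, are not low, or are exceptions is at most
$$
1+\frac{3N}T+\frac N8+\frac{12N}{T}\left(\frac T{32}-1\right)\le\frac N2.
$$
(We have allowed for $12N/T$ windows, for use in §2.4.) Summing over all windows,
$$
\sum_kW_k\ge\frac N2\left((4/3)^h-1\right)\ge\frac N8(4/3)^h. \tag{12}
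$$

**A point in the model set.** Let $\theta=8\bar v/\epsilon$, and fix $k$ in a window. For every minorant $j$ stored at iteration $k$, we claim that
$$
\sum_{i}w_{ik}\psi_j(x^i)+\theta\,\psi_j(x^\star)\le0, \tag{13}
$$
where the sum is over the low $i\le k$ in the window.

The terms with $i>j$ are nonpositive by (6), and $\psi_j(x^\star)\le0$. This settles the case where $j$ precedes the window. If $j$ is in the window and is not low, the remaining terms are nonpositive by (8). If $j$ is in the window and is low, then by (8) and (9) the terms with $i\le j$ add up to at most
$$
w_{jk}v_j+\sum_{i<j}w_{ik}(v_i-v_j)\le2\bar v\Big(w_{jk}+\sum_{i<j}w_{ik}(t_i-t_j)\Big)\le2\bar v,
$$
while $\theta\psi_j(x^\star)\le-2\bar v$ by (11). This proves (13).

Since each $\psi_j$ is convex, the point $(\sum_iw_{ik}x^i+\theta x^\star)/(W_k+\theta)$ lies in $\mathcal X^k$. Evaluating $a_k$ there gives
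$$
\sum_iw_{ik}a_k(x^i)\le-\theta a_k(x^\star). \tag{14}
$$

**Summing.** For fixed $i$, the function $k\mapsto w_{ik}$ is a nonnegative combination of indicators of intervals that start at $i$. So (5) and (7) give
$$
\sum_kw_{ik}a_k(x^i)\ge\frac12\sum_kw_{ik}s_k^2\ge\frac\epsilon L\sum_kw_{ik}.
$$
We sum (14) over all $k$ in all windows, and use (4) and (12), to get
$$
\frac{\epsilon N}{8L}\left(\frac43\right)^h\le\frac{\theta R^2}{2}=\frac{16LR^4}{N\epsilon}.
$$
Since $\sqrt{128}<12$, this proves (10).

**Comments.** The proof applies to any $N$ consecutive iterations, since minorants stored earlier precede every window. Suppose that $f-f^\star$ is at least $\mu/2$ times the squared distance to the optimal set, and let $\kappa=L/\mu$. With full memory, $N$ iterations then multiply this squared distance by at most $2\kappa\exp(-c_1\sqrt{\log N})/N$. For large $\kappa$, it is therefore halved every $\kappa\exp(-\Omega(\sqrt{\log\kappa}))$ iterations. Without memory, order $\kappa$ iterations can be needed [HGJ+25, Theorem 3.1].

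### 2.4 Convergence with logistic loss

Now suppose that $g$ is convex and twice continuously differentiable, with
$$
\nabla^2g(x)\preceq LI,\qquad\nabla^2g(x)\preceq e^{S\|x-z\|}\nabla^2g(z)
$$
for all $x$ and $z$. Logistic loss satisfies the second condition, with $S$ the largest norm of a feature vector [Bac10]. We show that, for an absolute constant $c_3>0$,
$$
\min_{2\le k\le N+1}v_k\le e^{2SR}\,\frac{LR^2}N\exp(-c_3\sqrt{\log m}). \tag{15}
$$

The identity (2) now holds with
$$
D(x,z)=\int_0^1(1-t)(x-z)^T\nabla^2g(z+t(x-z))(x-z)\,dt,
$$
and (4)–(7) are unchanged. We choose $h$ so that $T^4\le\min\{M,N\}$, let $\chi=e^{SR}$, and make two changes in §2.3.

First, all iterates lie within distance $R$ of $x^\star$. On this ball $D(x,z)$ is within a factor $\chi$ of $\frac12(x-z)^T\nabla^2g(x^\star)(x-z)$. So each interval has at most one index with $D(x^\star,x^j)<\epsilon/(4\chi^2)$. We delete these, and (11) holds with right side $-\epsilon/(4\chi^2)$.

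Second, the path has length $\sum_{k\le N}s_k\le R\sqrt N$, by (4). Cutting greedily at most $N/T$ more times, we can make the iterates in each window have diameter at most $\tau=TR/\sqrt N$. The count behind (12) still applies. Since $D(x,z)\ge e^{-S\|x-z\|}D(z,x)$, for $i<j$ in a window we can replace (8) by
$$
\psi_j(x^i)\le v_i-e^{-S\tau}v_j\le v_i-\min\{v_j,\bar v\}+S\tau\bar v.
$$

By §2.2 we have $W_k\le(4/3)^{2h+2}\le T$. So the extra terms in (13) add up to at most $TS\tau\bar v\le SR\bar v$. Since $2+SR\le2\chi$, inequality (13) holds with $\theta=8\chi^3\bar v/\epsilon$. This multiplies the bound (10) by $\chi^{3/2}$. The largest admissible $h$ is still of order $\sqrt{\log m}$, and (15) follows as before.

## 3 Lower bound

We specify the iterates first, and then build a problem on which PMM produces them. The feasible set is the convex hull of the specified points, a device familiar from performance estimation [THG17]. The first $N$ iterations are the same for all $M\ge N$, so we assume $M\le N$.

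### 3.1 From a sequence to a problem

Suppose we have vectors $p_1,\ldots,p_{N+1}$ with $v_j=\frac12\|p_j\|^2\in[2,5]$, and vectors $y_1,\ldots,y_{N+1}$. Define
$$
E_{ji}=p_j^Tp_i-v_j,\qquad\alpha_{ki}=(y_k-y_{k+1})^T(y_i-y_{k+1}).
$$
In terms of the increments $\Delta_k=y_{k+1}-y_k$,
$$
\alpha_{ki}=\sum_{j=i}^k\Delta_k^T\Delta_j\quad(i\le k),\qquad
\alpha_{ki}=-\sum_{j=k+1}^{i-1}\Delta_k^T\Delta_j\quad(i>k). \tag{16}
$$
Suppose also that we have numbers $\Gamma\ge1$ and $\omega_k\ge1$, and multipliers $\lambda_{kj}\ge0$ for $\max\{1,k-M\}\le j\le k\le N$, that satisfy the following conditions.

- **(A)** $E_{ji}\le0$ for $j<i\le j+M+1$, and $E_{j,k+1}=0$ whenever $\lambda_{kj}>0$.
- **(B)** $\sum_j\lambda_{kj}E_{ji}\ge\alpha_{ki}+\omega_k$ for $i\le k$, and $\sum_j\lambda_{kj}E_{ji}\ge\alpha_{ki}$ for $i\ge k+2$.
- **(C)** $\sum_j\lambda_{kj}\le\Gamma\omega_k$.

We show that, with $Z=\sum_{k=1}^N\omega_k$,
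$$
\mathcal E(N,M)\ge\frac{2}{3\cdot10^6\,\Gamma^2Z}. \tag{17}
$$

**The instance.** Let $e_0,\ldots,e_{N+1}$ be orthonormal. Define $z_1=0$ and
$$
z_{k+1}-z_k=\sqrt{40}\,(e_k+e_{k+1})+\frac{\omega_k}{\sqrt Z}\,e_0.
$$
Set
$$
x^k=(p_k,\,13y_k,\,z_k),\qquad x^\star=(0,\,13y_1,\,1690\,\Gamma\sqrt Z\,e_0).
$$
Let $g(p,y,z)=\frac12\|p\|^2$, and let $r$ be the indicator function of the polytope $\mathcal C=\operatorname{conv}\{x^1,\ldots,x^{N+1},x^\star\}$. Then $L=1$, $f^\star=0$, and $f(x^j)=v_j$. On $\mathcal C$ the function $\psi_j$ is affine, with $\psi_j(x^i)=E_{ji}$ and $\psi_j(x^\star)=-v_j$.

**The iterates.** We claim that
$$
a_k(x)\le169\sum_j\lambda_{kj}\psi_j(x),\qquad x\in\mathcal C. \tag{18}
$$
It suffices to check the points that generate $\mathcal C$. At each of them the $p$ coordinates contribute at most $40$ to $a_k$, since $\|p_j\|^2\le10$.

At $x^i$ with $i\le k$, formula (16) applied to $z$ shows that the $z$ coordinates contribute at most $120+\omega_k$. So $a_k(x^i)\le169(\alpha_{ki}+\omega_k)$. For $i\ge k+2$ they contribute at most $-40$, so $a_k(x^i)\le169\alpha_{ki}$. In both cases (B) gives (18). For $i=k+1$ both sides vanish, by (A).

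At $x^\star$, the estimate for $i=1$ applies with an extra term from $e_0$. Using (C) and $E_{j1}\le10-v_j$, we get
$$
a_k(x^\star)\le169\sum_j\lambda_{kj}E_{j1}-1690\,\Gamma\omega_k\le-169\sum_j\lambda_{kj}v_j.
$$
This proves (18).

By (A), $x^{k+1}\in\mathcal X^k$. By (18), $a_k\le0$ on $\mathcal X^k$. So $x^{k+1}$ is the projection of $x^k$ onto $\mathcal X^k$, and PMM started at $x^1$ produces our sequence. All its values are at least $2$, and
$$
R^2\le10+1690^2\,\Gamma^2Z\le3\cdot10^6\,\Gamma^2Z,
$$
which gives (17).

### 3.2 One segment

We first construct a *segment* of $P=M+1$ points, within which no minorant is forgotten. Fix integers $B\ge2$ and $h\ge1$ with $P\le B^h$, and let
$$
\delta=\frac1{hB},\qquad\beta=20B,\qquad\Gamma_0=hB\,19^h.
$$
We will define vectors $q_i$ with $\|q_i\|\le1$ and numbers $\phi_i\in[0,1]$. In §3.3 we choose the $p_i$ so that, within a segment and for $j<P$,
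$$
E_{ji}=q_j^Tq_i-\phi_j\quad(i\ne j),\qquad E_{jj}\ge1. \tag{19}
$$
Here we assume (19), and verify (A)–(C) with $\Gamma=\Gamma_0$ for the steps $k<P$ and the points $i\le P$.

**Blocks.** For $0\le\ell\le h$, divide $\{1,\ldots,B^h\}$ into consecutive *level-$\ell$ blocks* of length $B^\ell$. Let $I_\ell(i)$ be the block that contains $i$. Let $\nu(i)$ be the largest $\ell$ such that $B^\ell$ divides $i$. Thus $i$ is the last index of $I_\ell(i)$ exactly when $\ell\le\nu(i)$. (Our steps grow geometrically with $\nu(k)$, a pattern also found in the silver step size schedule [AP23].)

**The vectors $q_i$.** For each $\ell=1,\ldots,h-1$ and each level-$(\ell+1)$ block, take new orthonormal vectors $\xi_1,\ldots,\xi_B,\xi_1',\ldots,\xi_B'$. If $i$ lies in the $a$th level-$\ell$ sub-block of this block, let
$$
q_i^\ell=\begin{cases}\sqrt{B\delta}\ \xi_a,&\ell\le\nu(i),\\[2pt]
\sqrt{\delta/B}\ (\xi_1'+\cdots+\xi_{a-1}'+\xi_a+\cdots+\xi_B),&\ell>\nu(i).\end{cases}
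$$
Let $q_i=\sum_\ell q_i^\ell$, so that $\|q_i\|^2\le hB\delta=1$.

The inner products $G^\ell_{ji}=(q_j^\ell)^Tq_i^\ell$ are nonnegative, and the definition gives two further facts.

- **(G1)** If $\ell\le\nu(j)$ and $i>j$, then $G^\ell_{ji}=0$.
- **(G2)** If $\ell>\nu(j)$, then $G^\ell_{ji}\le\delta$. Equality holds if $i\in I_\ell(j)$. It also holds if $i>j$, $i\in I_{\ell+1}(j)$, and $\ell\le\nu(i)$.

Let $\phi_j$ be $\delta$ times the number of levels $\ell\in\{1,\ldots,h-1\}$ with $\ell>\nu(j)$. Then for $i\ne j$,
$$
E_{ji}=\sum_{1\le\ell\le\nu(j)}G^\ell_{ji}+\sum_{\nu(j)<\ell<h}(G^\ell_{ji}-\delta). \tag{20}
$$
By (G1) and (G2),
$$
E_{ji}\le0\ \text{ for } i>j,\quad\text{with equality if } i\in I_{\nu(j)+1}(j). \tag{21}
$$

**Multipliers.** Let $\omega_k=\beta^{\nu(k)}$. For $0\le\ell<h$, consider the level-$\ell$ blocks that lie in $I_{\ell+1}(k+1)$ and precede $I_\ell(k+1)$. Let $J_k^\ell$ be the set of their last indices.

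This set has fewer than $B$ elements, and it is empty if $\ell<\nu(k)$. Each $j\in J_k^\ell$ satisfies $j\le k$, $\nu(j)=\ell$, and $k+1\in I_{\ell+1}(j)$.

The largest index in $J_k^\ell$ gets $\lambda_{kj}=6\cdot19^\ell\omega_k/\delta$, and the others get $\lambda_{kj}=6\cdot19^\ell\omega_k$. All remaining multipliers are zero. Condition (A) follows from (21). The multipliers on $J_k^\ell$ add up to at most $12\cdot19^\ell\omega_k/\delta$, and summing over $\ell$ gives (C).

**The left side of (B).** Fix $i\ne k+1$, and let $d$ be the largest level with $I_d(i)\ne I_d(k+1)$. We split the sum $\sum_j\lambda_{kj}E_{ji}$ by level.

If $\ell>d$ and $j\in J_k^\ell$, then $j<i$ and $i\in I_{\ell+1}(j)$. So $E_{ji}=0$ by (21).

If $\ell\le d$ and $j\in J_k^\ell$, then $i$ and $j$ share their blocks at all levels above $d$. So (20) and (G2) give $E_{ji}\ge-(d-\ell)\delta$, and this also holds for $i=j$ by (19). The levels $\ell<d$ therefore contribute at least
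$$
-12\,\omega_k\sum_{\ell<d}(d-\ell)19^\ell\ge-19^d\omega_k.
$$
They contribute zero if $d\le\nu(k)$, since the sets $J_k^\ell$ are then empty.

All terms at level $d$ are nonnegative. When $i\le k$, one of them is at least $6\cdot19^d\omega_k$. Indeed, if $d\le\nu(i)$, then $i\in J_k^d$ and $E_{ii}\ge1$. Otherwise the largest $j\in J_k^d$ exceeds $i$. Then (G2), with $i$ and $j$ exchanged, gives $G^d_{ji}=\delta$, and so $E_{ji}\ge\delta$.

Altogether,
$$
\sum_j\lambda_{kj}E_{ji}\ge\begin{cases}5\cdot19^d\omega_k,&i\le k,\\-19^d\omega_k,&i\ge k+2,\ d>\nu(k),\\0,&i\ge k+2,\ d\le\nu(k).\end{cases} \tag{22}
$$

**The right side of (B).** Take orthonormal vectors $\eta_I$, one for each block $I$, and define the increments of $y$ by
$$
\Delta_k=\sum_{\ell=1}^{h-1}(19/\beta)^{\ell/2}\min\{\omega_k,\beta^\ell\}\,\eta_{I_\ell(k)}.
$$
They have nonnegative inner products, so $\alpha_{ki}\le0$ for $i>k$. This gives (B) in the third case of (22).

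In the second case, $k\in I_d(k+1)$. The last index $j$ of this block satisfies $k<j<i$ and $\omega_j\ge\beta^d$. So
$$
\alpha_{ki}\le-\Delta_k^T\Delta_j\le-19^d\omega_k,
$$
as required.

In the first case, we use the fact that the sum of $\omega_j$ over a level-$\ell$ block, without its last index, is at most
$$
\sum_{a<\ell}B^{\ell-a}\beta^a\le\beta^\ell/19.
$$
The indices $i,\ldots,k$ lie in $I_{d+1}(k+1)$, and none of them is its last index. So the contribution of level $\ell$ to (16) is at most
$$
\omega_k\left(\frac{19}\beta\right)^\ell\min\left\{\frac{20}{19}\beta^\ell,\ \frac{\beta^{d+1}}{19}\right\}.
$$
We use the first bound for $\ell\le d$ and the second for $\ell>d$. Each of the two geometric sums is at most $2\cdot19^d\omega_k$. Hence $\alpha_{ki}+\omega_k\le5\cdot19^d\omega_k$, which completes the proof of (B).

**Further bounds.** For $k<P$ we also have
$$
\alpha_{k1}+\omega_k\le\Gamma_0\omega_k,\qquad\alpha_{kP}\le0,\qquad\sum_{j\le k}\omega_j\le20^hk. \tag{23}
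$$
The first two follow from the bounds just proved. The third holds because at most $k/B^\ell$ indices $j\le k$ have $\nu(j)=\ell$.

### 3.3 Joining segments

The full sequence consists of rounds $t=1,2,\ldots$, truncated after $N+1$ points. Each round is one *link* point followed by a segment. The minorant at the link will vanish on this segment and be positive at every other point of the sequence. This is consistent with (A), because that minorant is forgotten just after the segment has been generated.

**The vectors $p_i$.** Each segment uses new orthogonal copies of the vectors $q_i$ and $\Delta_k$. Take orthonormal $u_0,u_1,\ldots$, orthogonal to all $q_i$. In round $t$, let
$$
p_i=\begin{cases}\sqrt3\,u_0-u_t,&i\text{ the link},\\ \sqrt3\,u_0+u_t+q_i+n_i,&i\text{ in the segment}.\end{cases}
$$
Each $n_i$ lies along its own new orthogonal direction. We choose its length so that $v_i=3$ at the last point of the segment, and $v_i=4+\phi_i$ at the others. This is possible since $\|q_i\|\le1$. At the link, $v_i=2$.

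For $j$ in round $t$, the values $E_{ji}$ are as follows.

| | $i$ the link of round $t$ | $i$ in the segment of round $t$ | $i$ in another round |
|---|---|---|---|
| $j$ the link | $2$ | $0$ | $1$ |
| $j$ in the segment, not last | $-2-\phi_j$ | as in (19) | $-1-\phi_j$ |
| $j$ last in the segment | $-1$ | at least $1$ | $0$ |

The $M+1$ points that follow a link are exactly its segment. So the table and (21) give the inequalities in (A).

**The vectors $y_i$.** Take a new orthogonal unit vector $\zeta_t$ for each round. The step from the link into the segment has increment $4\zeta_t$. The step from the end of the segment to the next link has increment $-\zeta_t$. Both steps have $\omega_k=1$.

Starting from $y_1=0$, the $\zeta_t$ coordinate of $y_i$ is $0$ before the segment of round $t$, $4$ on it, and $3$ after it. We now check the three kinds of steps.

**Steps from a link.** We take $\lambda_{kk}=17$ and no other multipliers. Here $\alpha_{ki}$ equals $16$ before the segment, $0$ on it, and $4$ after it. The first row of the table gives (B) and $E_{k,k+1}=0$.

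**Steps from the end of a segment.** We take $\lambda_{kk}=2$ and no other multipliers. Here $\alpha_{ki}$ equals $-3$ before the segment, $1$ on it, and $0$ after it. The last row of the table gives (B) and $E_{k,k+1}=0$.

**Steps within a segment.** We use the multipliers of §3.2, and add the multiplier $4\Gamma_0\omega_k$ on the link of the round. The link is at most $P-1=M$ iterations old, so it is still stored. Its minorant vanishes on the segment, so the equalities in (A) hold, and so does (B) for $i$ in the segment.

For $i$ outside the segment, the table gives
$$
\sum_j\lambda_{kj}E_{ji}\ge4\Gamma_0\omega_k-3\Gamma_0\omega_k=\Gamma_0\omega_k.
$$
By orthogonality, $\alpha_{ki}$ equals its value at the first point of the segment if $i$ is earlier, and its value at the last point if $i$ is later. So (23) gives (B).

**The bound.** Conditions (A)–(C) now hold with $\Gamma=5\Gamma_0$, and $Z\le20^hN$ by (23). Choose $h=\lceil\sqrt{\log_2m}\,\rceil$ and $B=2^h$, so that $B^h\ge m>P$. Then $\Gamma=5h\,38^h$, and (17) gives
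$$
\mathcal E(N,M)\ge\frac{1}{4\cdot10^7\,h^2\,38^{2h}\,20^h\,N}.
$$
Since $m\ge2$, we have $h=O(\sqrt{\log m})$. This proves the lower bound in (3).

**Comments.** Every $p_i$ has the same component $\sqrt3\,u_0$, so every affine combination of the iterates has objective value at least $3/2$. Thus averaging or extrapolating the iterates does not avoid the lower bound.

The construction uses constraints, and a dimension that grows with $N$. The upper bound in (3) applies when $r=0$, but we do not know whether it is tight in that case.

## 4 A different minorant

The instances of §3 have the form $f(x)=\frac12\|Ax-b\|^2+r(x)$, where $r$ is the indicator function of a closed convex set $\mathcal C$ and $f^\star=0$. For such problems the composition rule of [DB23, §3.3] offers a larger minorant, which keeps the square and linearizes only the norm. With residuals $\rho_j=Ax^j-b$, it is
$$
\hat f(x;x^j)=\frac12\max\left\{0,\ \frac{\rho_j^T(Ax-b)}{\|\rho_j\|}\right\}^2+r(x), \tag{24}
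$$
where the first term is taken to be zero if $\rho_j=0$. Its zero sublevel set is $\{x\in\mathcal C\mid\rho_j^T(Ax-b)\le0\}$, so the projection has the same form as before.

Let $T=\min\{M+2,N\}$. We show that, for PMM with the minorants (24), the average $\bar x$ of some $T$ consecutive iterates among $x^2,\ldots,x^{N+1}$ satisfies
$$
f(\bar x)\le\frac{LR^2}{NT}. \tag{25}
$$
The argument adapts two classical ideas for linear equations: the orthogonal residuals of Craig's method [Cra55], and residual smoothing [ZW94].

The stored minorants give $\rho_i^T\rho_j\le0$ for $0<|i-j|\le M+1$. In particular,
$$
\|\rho_{k+1}\|^2\le\|\rho_{k+1}-\rho_k\|^2\le Ls_k^2,
$$
so $\sum_{k=2}^{N+1}\|\rho_k\|^2\le LR^2$ by (4).

The indices $2,\ldots,N+1$ contain at least $N/(2T)$ disjoint intervals of length $T$. On one of them the squared residuals add up to at most $2TLR^2/N$. The average $\bar x$ over this interval lies in $\mathcal C$. Since all cross terms are nonpositive, $\|A\bar x-b\|^2\le2LR^2/(NT)$, which is (25).

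So on zero-residual problems, with averaging allowed in both cases, memory $M\le N$ gains a factor of order at least $M$ with the minorant (24), and only $\exp(\Theta(\sqrt{\log M}))$ with the minorant (2).
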